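# Failure of Diameter Convergence for the Nelder-Mead Algorithm on Convex Piecewise Linear Functions in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lagarias, Reeds, Wright and Wright proved that the diameters of the standard Nelder-Mead triangles tend to zero on every strictly convex function of two variables with bounded level sets. We show that this conclusion fails for *every* convex piecewise linear function of two variables with bounded level sets, including the $\ell_1$ and $\ell_\infty$ norms. From a suitable initial triangle, the algorithm travels back and forth forever along an edge of a non-minimal level polygon. The triangles become arbitrarily small at the two ends and grow back to at least one third of the edge length in between. The same behavior occurs for a convex $C^1$ function whose strict convexity fails on just one segment. For general convex functions in the plane with bounded level sets, we show that the areas always tend to zero, and that the diameters do so whenever the limiting contour contains no segment.

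## 1. Introduction

The Nelder-Mead algorithm [9] minimizes a function by moving a simplex according to comparisons of function values. Since it needs no derivatives, it is a natural choice for nonsmooth problems such as least absolute deviation and minimax fitting. With linear models, these problems are convex and piecewise linear.

The basic convergence theory is due to Lagarias, Reeds, Wright and Wright [7], and assumes *strict* convexity and bounded level sets. In two dimensions they proved that the three vertex values have a common limit, that the areas tend to zero, and that the diameters tend to zero [7, Theorem 5.1, Lemma 5.2, Theorem 5.2]. McKinnon [8] showed that the triangles can nevertheless converge to a non-minimizer. Lagarias, Poonen and Wright [6] proved convergence to the minimizer in two dimensions when expansions are disabled and the function is $C^2$ with positive definite Hessian and bounded level sets. Gao and Han [5] obtained a descent estimate for expansions and contractions on uniformly convex functions. Galántai [3] described several modes of convergence and failure in terms of infinite matrix products.

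This paper asks whether the diameter theorem of [7] needs strictness. There is a trivial obstruction when the minimizer is not unique: two vertices can stay at different minimizers. We know of no earlier planar example with a convex function, bounded level sets and a unique minimizer. Our results, all for the standard coefficients in two dimensions, are as follows.

1. For every convex piecewise linear $f$ with bounded level sets, there is an initial triangle for which the vertex values tend to some $f^*>\min f$ and the diameters do not tend to zero. The triangles accumulate at both ends of an edge of the polygon $\{f\le f^*\}$, and the upper limit of their diameters is at least one third of its length (Theorem 4.1 and Corollary 4.1).

2. The diameter theorem also fails for a convex $C^1$ function with bounded level sets and a unique minimizer, which satisfies the strict convexity inequality for all pairs of points except those lying in one segment (Theorem 5.1).

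3. For every convex $f$ with bounded level sets, the vertex values have a common limit $f^*$ and the areas tend to zero. The diameters tend to zero if $\{f=f^*\}$ contains no segment (Theorem 3.1).

Result 1 is the main one. Counterexamples in convex optimization are often made by building a function around a chosen trajectory, as in [2]. Here the function is given, and only the initial triangle is at our disposal. That triangle is specially chosen, arithmetic is exact, and the *lower* limit of the diameters is zero. Result 3 is included to locate the boundary of the positive theory. Its statement about vertex values may overlap with [4], which we have not been able to consult, and we claim no priority for that statement.

Section 2 describes the algorithm and fixes notation. Section 3 treats general convex functions, Section 4 contains the main construction, and Section 5 gives the $C^1$ example. Section 6 lists open questions.

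## 2. The Nelder-Mead Algorithm

### 2.1. Statement of the algorithm

We use the version in [7]. An iteration starts with a nondegenerate triangle $\Delta=(v_1,v_2,v_3)$, ordered so that the values $f_i=f(v_i)$ satisfy $f_1\le f_2\le f_3$. Put
$$\bar v=\tfrac12(v_1+v_2),\quad v_r=2\bar v-v_3,\quad v_e=3\bar v-2v_3,\quad v_o=\tfrac12(\bar v+v_r),\quad v_c=\tfrac12(\bar v+v_3),$$
and write $f_r=f(v_r)$, and so on. The worst vertex $v_3$ is replaced as follows.

- If $f_1\le f_r<f_2$, accept $v_r$ (*reflection*).
- If $f_r<f_1$, accept $v_e$ if $f_e<f_r$ (*expansion*), and otherwise accept $v_r$ (*reflection*).
- If $f_2\le f_r<f_3$, accept $v_o$ if $f_o\le f_r$ (*outside contraction*).
- If $f_r\ge f_3$, accept $v_c$ if $f_c<f_3$ (*inside contraction*).

If no point is accepted, $v_2$ and $v_3$ move halfway to $v_1$ (*shrink*). The triangle after $k$ iterations is $\Delta_k$. Tie-breaking plays no role below.

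### 2.2. Channels and safe steps

A *channel* is an open trapezoid
$$D=\{\alpha<y<\beta,\ x^+>0,\ x^->0\},$$
where $y,x^+,x^-$ are affine functions. Its two bases have positive length and lie on $y=\alpha$ and $y=\beta$. Its other two sides lie on the *walls* $x^+=0$ and $x^-=0$. For $\alpha\le t\le\beta$, let $S_t=\overline D\cap\{y=t\}$, and let $|S_t|$ be its length. A function $f:\mathbb R^2\to\mathbb R\cup\{+\infty\}$ *fits* the channel if
$$f=y\ \text{ on } D,\qquad f\ge y+\max(0,-x^+,-x^-)\ \text{ everywhere}.\tag{2.1}$$

Consider a triangle in $D$ with $y_1<y_2<y_3$, where $y_i=y(v_i)$. Put $a=y_2-y_1$, $b=y_3-y_2$ and $h=a+b$. Then
$$y_3-3h\le y(v_e)<y(v_r)<y_1<y(v_c)<y_3 .\tag{2.2}$$
The *clearance* of a trial point is the value there of $-\min(x^+,x^-)/h$. The point is *blocked* if its clearance exceeds 3. By (2.1) and (2.2), a blocked point has function value greater than $f_3$. Hence the algorithm acts as follows on any $f$ that fits the channel.

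| Move | Condition | New ordered triangle | Rejected point |
|---|---|---|---|
| $E$ | $v_e\in D$ | $(v_e,v_1,v_2)$ | none |
| $R$ | $v_r\in D$, $v_e$ blocked | $(v_r,v_1,v_2)$ | $v_e$ |
| $A$ | $v_r$ blocked, $b>a/2$ | $(v_1,v_2,v_c)$ | $v_r$ |
| $B$ | $v_r$ blocked, $b<a/2$ | $(v_1,v_c,v_2)$ | $v_r$ |

We call these steps *safe*, and reserve the term *rejected point* for the last column. Sequences of moves are written as words, read from left to right. The initial triangles whose first $N$ steps are safe and spell a given word form an open set.

### 2.3. Vector notation

Let $x$ be one of $x^\pm$, and put $x_i=x(v_i)$. We describe a triangle by its *gap* $g=x_1$ and the vectors
$$\xi=(p,q)=(x_2-x_1,\ x_3-x_2),\qquad \eta=(a,b).$$
These vectors are linearly independent exactly when the triangle is nondegenerate. We have
$$x(v_r)=g-q,\qquad x(v_e)=g-2q-p/2 .$$
The moves act on $\xi$, and in the same way on $\eta$, by the invertible maps
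$$\begin{aligned}E(p,q)&=(2q+p/2,\ p), & R(p,q)&=(q,\ p),\\ A(p,q)&=(p,\ q/2-p/4), & B(p,q)&=(3p/4+q/2,\ p/4-q/2).\end{aligned}$$
The moves $A$ and $B$ leave the gap unchanged. Primes denote quantities at the end of a word. Given the word and $\xi$, the final gap $g'$ determines the initial gap $g$.

Write $|\xi|=|p|+|q|$, and call a vector *positive* if both entries are positive. The *slope* is $m=|\eta|/|\xi|$. For positive vectors, the *shapes* and the *separation* are
$$s=q/p,\qquad \sigma=b/a,\qquad d=|\log(\sigma/s)|.$$
An irrational shape remains irrational under all moves.

We use three properties of a word.

- It is *legal* for a positive vector if that vector stays positive along it. For $\eta$, this says that each choice between $A$ and $B$ agrees with the table.
- It is *feasible* from $(\xi,g)$ if all vertices have $x>0$ and all rejected points have $x<0$. It has *margin* $\mu$ if each rejected point has $x\le-\mu|\xi|$, with $\xi$ the current vector.
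- It is *safe at the wall* if it is legal for $\eta$, feasible, and each rejected point has $x<-3|\eta|$, with $\eta$ the current vector.

If a word is safe at the wall and its vertices lie in $D$, then its steps are safe.

Finally, as in [7, Lemma 5.1], we use the form
$$Q(p,q)=p^2+pq+q^2=\tfrac34p^2+(q+p/2)^2 .$$
The move $R$ preserves $Q$, and $E$ multiplies it by a factor in $[1,4]$. The moves $A$ and $B$ subtract $\frac34(q+p/2)^2$ from it. For a positive vector, $(q+p/2)^2\ge Q/4$, so
$$Q'\le \tfrac{13}{16}\,Q\quad\text{when $A$ or $B$ is applied to a positive vector.}\tag{2.3}$$

## 3. Properties for Convex Functions

We first record what remains true without strictness. The proof uses the sum of squared side lengths, as in [7], and convexity along the search line, as in [5].

**Theorem 3.1. (Convergence for convex functions.)** *Let $f$ be convex on $\mathbb R^2$ with bounded level sets, and let $\Delta_0$ be nondegenerate. Then:*

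1. *the three vertex values converge to a common limit $f^*$;*
2. *the area of $\Delta_k$ tends to zero;*
3. *if $\{f=f^*\}$ contains no segment of positive length, then $\operatorname{diam}\Delta_k\to0$.*

**Proof.** Since $f(\bar v)\le\frac12(f_1+f_2)$, an outside contraction is always accepted, and an inside contraction can fail only if $f_1=f_2=f_3$. A shrink then increases no value. Thus each ordered value decreases to a limit $f_i^*$, and the triangles stay in a compact set.

Consecutive reflections keep the vertices in a fixed lattice and strictly decrease $f_1+f_2+f_3$. Hence infinitely many steps are not reflections.

(1) If there are infinitely many shrinks, the limits coincide. They also coincide if there are infinitely many expansions, since an expansion gives $f_2'=f_1$ and $f_3'=f_2$. Otherwise, eventually only reflections and contractions occur. The sum of squared side lengths is $\frac32\|v_1-v_2\|^2+2\|v_3-\bar v\|^2$. A reflection preserves it, and a contraction lowers it by $\frac32\|v_3-\bar v\|^2$. So $v_3-\bar v\to0$ along the contractions. This gives $f_3^*\le\frac12(f_1^*+f_2^*)$, and the limits again coincide.

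Reflections produce congruent triangles, so it suffices to prove (2) and (3) along the other steps. At such a step, let $z$ be $v_e$ for an expansion, $v_r$ for an outside contraction, and $v_3$ otherwise. Let $z'=\frac12(\bar v+z)$. In each case
$$f(z)\le f_3,\qquad f(z')\ge f_1'\ge f^*,\qquad \|z-\bar v\|\ge\|v_3-\bar v\| .$$
Pass to a subsequence along which all these points converge. In the limit, $f(\bar v)\le f^*$, $f(z)\le f^*$ and $f(z')\ge f^*$. Convexity gives $f=f^*$ on $[\bar v,z]$, and then also on $[v_1,v_2]$.

(3) Under the hypothesis, both segments are points. Hence the limiting triangle is a point.

(2) Suppose the limiting triangle has positive area. Then $z'$ is an interior point of the triangle $v_1v_2z$ at which $f$ attains its maximum over that triangle. So $f$ is constant there and $f^*=\min f$. Late in the subsequence the actual point $z'$ lies in this triangle, and the best value becomes $\min f$. No expansion is possible afterwards. Each of the infinitely many remaining non-reflection steps then at least halves the area, a contradiction. ∎

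## 4. Nelder-Mead in Dimension 2 for Piecewise Linear Functions

**Theorem 4.1. (Endless crossing of a channel.)** *Let $f$ fit a channel $D$. There are a nondegenerate initial triangle, from which every step is safe, and a number $f^*\in[\alpha,\beta)$ such that:*

1. *all three vertex values converge to $f^*$;*
2. *$\limsup_k\operatorname{diam}\Delta_k\ge\frac13|S_{f^*}|$;*
3. *each endpoint of $S_{f^*}$ is the limit of a subsequence of the triangles;*
4. *the clearances of the rejected points tend to infinity.*

**Corollary 4.1. (Piecewise linear functions.)** *Let $f$ be a maximum of finitely many affine functions on $\mathbb R^2$, with bounded level sets. Then conclusions (1)–(3) hold for some nondegenerate initial triangle, with $f^*>\min f$ and with $S_{f^*}$ an edge of the polygon $\{f\le f^*\}$.*

**Proof.** Choose a nonconstant piece $y$ of $f$ whose cell $P=\{f=y\}$ has nonempty interior. Choose $[\alpha,\beta]$ in the interior of $y(P)$, avoiding the values of $y$ at the vertices of $P$. Since level sets are bounded, $P\cap\{\alpha\le y\le\beta\}$ is a trapezoid. Its lateral sides lie on lines $y=\ell^\pm$, where $\ell^\pm$ are other pieces of $f$. Then (2.1) holds with $x^\pm=y-\ell^\pm$. Moreover $\alpha>\min f$, and $S_t$ is the intersection of $\{f\le t\}$ with its supporting line $y=t$. ∎

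The proof of Theorem 4.1 rests on seven lemmas. A triangle crosses the channel by repeated expansions, and the decrease of $f$ during a crossing is proportional to the slope. We show that a suitable choice of gap makes the triangle remain near a wall until its slope is as small as we wish, and then leave. A slight dilation about the turning point preserves this behavior and lets us choose the gap at the opposite wall. Sections 4.1–4.3 concern a single wall.

### 4.1. Blocks and resets

Call $\xi$ *standard* if it is positive and $\frac1{24}\le s\le1$, and put $G(\xi)=2q+p/4$. The *block* of a standard $\xi$ is a word $RA^j$, which produces the shape
$$s'=2^{-j}\left(1/s+\tfrac12\right)-\tfrac12 .$$
We take $j=1$ if $s\ge\frac35$, and $j=2$ if $\frac15\le s<\frac35$. If $s<\frac15$, we take the least $j\ge3$ for which $s'\le1$. In all cases $j\le5$. Successive blocks act like a continued fraction algorithm and drive different shapes apart.

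**Lemma 4.1. (Blocks.)** *Let $\xi$ be standard, and apply its block.*

1. *The vector $\xi'$ is standard. If $0<g'\le G(\xi')$, then the block is feasible with margin $\frac1{100}$, and $q\le g\le G(\xi)$.*
2. *There are absolute constants $d_0>0$ and $K>1$ such that, if $\eta$ is positive and $d\le d_0$, the block is legal for $\eta$, reverses the sign of $\sigma-s$, and gives $d\le d'\le Kd$.*
3. *A positive vector that is not parallel to $\xi$ cannot remain nonnegative under all the successive blocks of $\xi$.*

**Proof.** (1) In the three cases, $s'$ lies in $[\frac14,\frac7{12}]$, $(\frac1{24},\frac78]$ and $(\frac3{16},1]$. Normalize $\xi=(1,s)$. Then $p'=s$ and $q'=2^{-j}(1+s/2)-s/2$, so
$$s\le g=g'+s\le 2^{1-j}(1+s/2)+s/4 .$$
In the three cases the right side is at most $1+\frac34s$, $\frac12+\frac12s$ and $\frac14+\frac38s$. Each is at most $2s+\frac14$ on the corresponding range of $s$.

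The point rejected at $R$ therefore has $x\le-\frac14$. Before each $A$, the second entry of the current vector is at least $2q'+s/2$, so the rejected point has $x\le-s/4$. Throughout the block $|\xi|\le1+s\le25s$, which gives the margin.

(2) On the logarithm of the shape, $R$ acts as an order-reversing isometry, and $A$ has derivative $s/(s-\frac12)$. Before each $A$ the shape of $\xi$ is at least $\frac7{12}$. Near such shapes the derivative lies in $(1,8]$. So $K=8^5$ works for small $d_0$.

(3) The inverse of a block has matrix
$$\begin{pmatrix}(2^j-1)/2&2^j\\1&0\end{pmatrix}.$$
Products of two such matrices have positive entries and form a finite set. A matrix with positive entries maps the nonzero nonnegative vectors into a set of finite diameter for Hilbert's projective metric $d$, and contracts $d$ by a factor less than one [1]. Two vectors that stay nonnegative under all the blocks must therefore have separation zero. ∎

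To bring shapes together we use $B^n$, the repeated inside contraction of McKinnon's examples [8]. The eigenvalues of $B$ are $\lambda=(1+\sqrt{33})/8$ and $(1-\sqrt{33})/8$. The dominant eigenvector is $(1,s_*)$, and the corresponding left eigenfunctional is $p+\kappa q$, where
$$s_*=(\sqrt{33}-5)/4=0.186140\ldots,\qquad\kappa=2s_*=0.372281\ldots .$$
We follow $B^n$ by the fixed word
$$Z=RA^3B\,RA^3B\,RA^4,$$
whose purpose is to make a wide range of final gaps available.

**Lemma 4.2. (Resets.)** *Let $J\subset(0,\frac12)$ be compact. There is $\mu_J>0$ such that, for each $\delta\in(0,1)$ and all $n\ge n_0(J,\delta)$, the word $B^nZ$ has the following properties for all positive $\xi,\eta$ with shapes in $J$.*

1. *It is legal for both vectors, and $0.48<s'<0.5$ and $d'\le\delta$.*
2. *If $0<g'\le1.3p'$, it is feasible with margin $\mu_J$, and $g\le\delta q$.*
3. *With $M=(a+\kappa b)/(p+\kappa q)$, the slope is at most $3M$ throughout, and $m'\le(1+\delta)M$.*

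**Proof.** The move $B$ sends the shape $s$ to $(1-2s)/(3+2s)$. This maps $(0,\frac12)$ into $(0,\frac13)$, and $(0,\frac13]$ into $[\frac1{11},\frac13]$. So $B^n$ is legal, and the shapes along it are bounded below in terms of $J$. Both shapes tend to $s_*$ uniformly.

The table follows $Z$ from the vector $(1,s_*)$. Its last column is computed backwards from $g'\le1.3p'$.

| After | $p$ | $q$ | Gap at most |
|---|---|---|---|
| start | 1 | 0.186141 | 0.21439 |
| $RA^3$ | 0.186141 | 0.043563 | 0.02825 |
| $B$ | 0.161387 | 0.024753 | 0.02825 |
| $RA^3$ | 0.024753 | 0.009344 | 0.00349 |
| $B$ | 0.023237 | 0.001516 | 0.00349 |
| $RA^4$ | 0.001516 | 0.000741 | 0.00198 |

The exact final vector is $\big((191s_*-34)/2^{10},\ (450-2287s_*)/2^{15}\big)$, of shape $0.4889\ldots$. All entries are positive, so $Z$ is legal.

A contraction is feasible if $g<q$. Since $A$ decreases $q$, it suffices to check the last contraction of each consecutive group. There $q$ equals $0.043563$, $0.009344$ and $0.002241$, each larger than the gap. Each $R$ is feasible because $g<p/2$ just before it. These inequalities are strict, so they persist, with a uniform margin, for large $n$. This proves (1), and proves (2) for the part $Z$.

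Write $(p_i,q_i)=B^i\xi$. We have $q_{n-1}/p_n\to s_*/\lambda=0.2207\ldots$. So for large $n$ the gap, which is constant during $B^n$, is at most $0.98\,q_{n-1}$. Uniformly over $J$, the ratios $q_i/q_0$ decrease from some fixed index on, tend to zero, and are bounded below before that index. Hence for large $n$ we have $q_{n-1}\le q_i$ for all $i<n$, and $q_{n-1}\le\delta q_0$. The rejected points of $B^n$ then have $x=g-q_i\le-0.02\,q_i$. This completes (2).

During $B^n$ the ratio $(a+\kappa b)/(p+\kappa q)$ is constant, so the slope is at most $M/\kappa<3M$. After $B^n$ we have $|\eta-M\xi|=o(M|\xi|)$ uniformly. The slope during the fixed word $Z$ is therefore $(1+o(1))M$. ∎

### 4.2. Reduction of the slope

Driving the shapes apart and then bringing them together changes the slope. The next lemma arranges for the change to be a decrease by a fixed factor.

Fix $\varepsilon>0$ so small that $K^4\varepsilon\le d_0$ and $\exp(K^4\varepsilon)-1\le\frac1{2000}$. Call $(\xi,\eta)$ *aligned* if $\xi$ is standard, $\eta$ is positive, and $0<d\le\varepsilon$.

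**Lemma 4.3. (One round.)** *There are constants $\theta<1$ and $0<\mu\le\frac1{100}$ such that every aligned pair admits a word, called a round, with these properties.*

1. *It is legal for $\xi$ and $\eta$, and it ends at an aligned pair.*
2. *If $0<g'\le G(\xi')$, it is feasible with margin $\mu$, and $q\le g\le G(\xi)$.*
3. *The slope is at most $3m$ throughout, and $m'\le\theta m$.*

**Proof.** Apply blocks until $d>\varepsilon$ for the first time. This happens by parts (2) and (3) of Lemma 4.1, and then $d\le K\varepsilon$.

Consider this state and the states after one, two and three further blocks. All have $\varepsilon<d\le K^4\varepsilon$. Two of them, two blocks apart, have $\sigma>s$. If the earlier one has $|s-\frac12|\le10^{-3}$, its next blocks are $RA^2$ and $RA^3$, and the later one has $0.55<s<0.58$. We can therefore stop at a state with $\sigma>s$ and $|s-\frac12|>10^{-3}$. If $s>\frac12$, apply one extra $A$, which is legal for both vectors. Now
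$$s,\sigma\in J:=[0.0005,\ 0.4995],\qquad \sigma-s\ge\varepsilon/48 .\tag{4.1}$$
Finish with the reset of Lemma 4.2, taking $\delta=\varepsilon/300$. Since the moves are invertible, $d'>0$. This proves (1).

For (2), note that $G(\xi')\le1.25p'$, so Lemma 4.2(2) applies. At the start of the reset, the gap is less than the current $q$. Hence the extra $A$, if present, is feasible with margin $\frac14$, and the gap at the end of the last block is at most the value of $G$ there. Now apply Lemma 4.1(1) backwards through the blocks.

For (3), express the initial functional $p+q$ in terms of the current vector. Up to a positive factor it has the form $p+\nu q$. The move $R$ replaces $\nu$ by $1/\nu$, and $A$ replaces it by $4\nu/(2+\nu)$. Starting from $\nu=1$, we thus have $\nu\in[\frac12,2]$ at all times before the reset, and $\nu\in[\frac45,2]$ after each $A$. At all these times the *initial* slope is
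$$m=\frac{a+\nu b}{p+\nu q},$$
so the current slope is at most $2m$. At the start of the reset, $\nu-\kappa>0.42$, and (4.1) gives
$$\frac Mm=\frac{(1+\kappa\sigma)(1+\nu s)}{(1+\kappa s)(1+\nu\sigma)}=1-\frac{(\nu-\kappa)(\sigma-s)}{(1+\kappa s)(1+\nu\sigma)}\le1-\frac{0.42}{2.4}\cdot\frac{\varepsilon}{48}\le1-\delta .$$
Lemma 4.2(3) now gives (3), with $\theta=1-\delta^2$. ∎

### 4.3. Turning at a wall

**Lemma 4.4. (Exit.)** *Let $\xi_n$ be standard, and let $\eta_n$ be positive with irrational shape. Suppose that $\varepsilon\le d_n\le K\varepsilon$ and that the slopes tend to zero. Then there are a word $X$ and a number $\gamma>0$ such that, along a subsequence, $\gamma p_n\le G(\xi_n)$, the word $X$ is safe at the wall from the gap $\gamma p_n$, and it ends with $x_1>x_2>x_3>0$.*

**Proof.** Pass to a subsequence with $\xi_n/p_n\to\xi$ and $\eta_n/a_n\to\eta$. Then $\xi$ is standard, and $\eta$ is positive and not parallel to $\xi$. We define a word $X_n$ in three phases. The limit $\xi$ decides whether a step is $E$, $R$ or a contraction. Legality for $\eta_n$ decides whether a contraction is $A$ or $B$; irrationality excludes ties.

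*Phase 1.* Follow the blocks of $\xi$ until $\eta_n$ first requires $B$ in place of $A$, and make that move. Let $o$ be the best vertex at this moment. Call $x-x(o)$ the *offset* of a point. Since $B$ was applied with $s>\frac12$, the vertex offsets are $(0,\omega_2,\omega_3)$ with $\omega_2>\omega_3>0$.

*Phase 2.* Use $E$ if $v_e$ has nonnegative offset. Otherwise use $R$ if $v_r$ has nonnegative offset, and otherwise contract. Stop when $o$ is the worst vertex. All vertex offsets remain nonnegative.

The first step of this phase is $R$ or $E$, and gives offsets of the form $(\omega,0,\omega')$. While $\omega'>\omega$, the step is a contraction: $A$ replaces $\omega'$ by $\omega/4+\omega'/2$, and $B$ ends the phase. If $\omega'\le\omega$, the step is $R$ or $E$ and ends the phase.

*Phase 3.* Apply $E^8$. The offsets of successive vertices, beginning with the worst, satisfy $z_{j+1}=\frac32(z_j+z_{j-1})-2z_{j-2}$. Their initial values are a nonzero nonnegative combination of $(0,0,1)$ and $(0,1,0)$. The first of these gives $0,0,1,\frac32,\dots$, which continues to increase because $E$ preserves positive vectors. The second gives
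$$0,\ 1,\ 0,\ \tfrac32,\ \tfrac14,\ \tfrac{21}8,\ \tfrac{21}{16},\ \tfrac{173}{32},\ \tfrac{309}{64},\ \tfrac{1629}{128},\ \tfrac{3973}{256}.$$
So the offsets stay nonnegative, and at the end $x_1>x_2>x_3$.

We claim that some subsequence of the $X_n$ has bounded length. If not, a diagonal argument gives an infinite word, each prefix of which begins infinitely many $X_n$. The limit $\eta$ stays nonnegative along this word. By Lemma 4.1(3), Phase 1 ends. So the word ends with infinitely many moves $A$ in Phase 2. There $\omega'\to\omega/2$ while $\omega'>\omega$, which forces $\omega=0$, that is, $p=0$. Also $b\to-a/2$, which forces $a=0$. The images of $\xi$ and $\eta$ are then parallel, a contradiction.

We may thus assume that $X_n=X$ for all $n$. For the limit $\xi$, take $x(o)=g_0>0$ very small. In Phases 2 and 3, vertices then have $x>0$ and rejected points have $x<0$. The last, interrupted block of Phase 1 has gap $g_0$ during its contractions, and gap $q+g_0<2q+p/4$ at its start. So it is feasible. The earlier blocks are feasible by Lemma 4.1(1). After decreasing $g_0$ once more, the initial gap $\gamma$ satisfies $\gamma<G(\xi)$.

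These finitely many strict inequalities hold uniformly for $\xi_n/p_n$ when $n$ is large. Since $|\eta_n|/p_n\to0$, the clearances in $X$ tend to infinity. ∎

Put $m_0=\mu/10$.

**Lemma 4.5. (Turning.)** *There is a constant $C$, depending only on the channel, with the following property. Let a triangle $\Delta$ have an aligned pair $(\xi,\eta)$, with $\sigma$ irrational and slope $m\le m_0$. Then there are gaps $g_n\in[q,G(\xi)]$ and words $W_n$ such that:*

1. *$W_n$ is safe at the wall from the gap $g_n$, with all clearances at least $\mu/(3m)$;*
2. *all its vertices lie within $C\operatorname{diam}\Delta$ of the initial best vertex;*
3. *it ends with $x_1>x_2>x_3>0$, and the final $x_1$ and final slope tend to zero as $n\to\infty$.*

**Proof.** Apply $n$ rounds, and then blocks until $d>\varepsilon$. The slope never exceeds $3m$. By the bound for blocks in the proof of Lemma 4.3, it ends at most $2\theta^nm$. Pass to a subsequence and append the word $X$ of Lemma 4.4, with the gap given there.

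Working backwards through Lemmas 4.1(1) and 4.3(2), we find that the part before $X$ is feasible with margin $\mu$, and that $g_n\in[q,G(\xi)]$. Its clearances are at least $\mu/(3m)>3$. The clearances in $X$ tend to infinity. This gives (1) for large $n$.

Before $X$, both vectors are positive, there is no $E$, and no two consecutive moves are $R$. By (2.3), $|\xi|$ and $|\eta|$ decay at a fixed geometric rate. Each step moves the best vertex by at most the current diameter, so the total displacement is bounded by a constant times $\operatorname{diam}\Delta$. The fixed word $X$ is applied to triangles whose diameters, gaps and slopes tend to zero, and whose normalized vectors $\xi_n/p_n$ converge. This gives (2) and (3) for large $n$. ∎

### 4.4. Crossing the channel

A triangle arriving from the opposite wall is almost a segment, and we can adjust its gap only within a small interval. The next lemma shows that any interval suffices.

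**Lemma 4.6. (Arrival.)** *Let $\xi$ be positive with irrational shape, and let $I\subset(0,\infty)$ be a nonempty open interval. There is a word $Y$, legal for $\xi$, with $0.48<s'<0.5$ and $|\xi'|$ as small as desired, such that for every final gap $g'\in(0,1.3p']$ the word is feasible and its initial gap lies in $I$.*

**Proof.** Choose $g\in I$ outside the countable set $\mathbb Qp+\mathbb Qq$. Generate an infinite word as follows: use $E$ if the current gap exceeds $2q+p/2$, use $R$ if it lies between $q$ and $2q+p/2$, and otherwise use whichever of $A,B$ is legal for $\xi$. No equalities occur. The word is feasible, and the gaps are positive and nonincreasing.

A move $E$ lowers the gap by at least $|\xi|/2$, and $RR$ lowers it by $|\xi|$. Neither move lowers $Q$, so there must be infinitely many contractions. If $E$ occurs finitely often, (2.3) gives $\xi\to0$. If it occurs infinitely often, then $\xi\to0$ along those steps, and hence along all steps, since no other move increases $Q$.

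Stop just before a late contraction. The current gap $\hat g$ is less than the current $q$, so we may assume $[g-\hat g,g]\subset I$. If $\hat g$ is replaced by any smaller positive number, the word so far remains feasible and its initial gap remains in $I$.

Continue with moves $A$ until the shape is less than $\frac12$, and then with $B^nZ$. By Lemma 4.2(2), for large $n$ the gap at the start of $B^nZ$ is less than both $\hat g$ and the value of $q$ there. The added moves $A$ are therefore feasible too. Finally, $\xi'\to0$ as $n\to\infty$. ∎

Let $x$ be one wall function and $\tilde x$ the other. A compact set $\mathcal K$ of initial triangles is *ready at $x$ at time $N$* if the first $N$ steps from each of its members are safe and spell the same word, and the resulting triangles $\Delta_N$ satisfy:

- **(R1)** They are translates of positive multiples of one triangle, whose pair is aligned, with $0.48<s<0.5$, with $\sigma$ irrational, and with slope $m\le m_0$.
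- **(R2)** The ratio $g/p$ takes every value in $[0.48,1.25]$.
- **(R3)** For each of them, the closed disc of radius $C\operatorname{diam}\Delta_N$ about the best vertex lies in $\{\alpha<y<\beta,\ \tilde x>0\}$.

**Lemma 4.7. (One crossing.)** *Let $\mathcal K$ be ready at $x$ at time $N$, with slope $m$. Let $U\supset\mathcal K$ be open, and let $\delta>0$. Then some $\mathcal K'\subset U$ is ready at $\tilde x$ at a time $N'>N$, with slope less than $\delta$, and every run from $\mathcal K'$ has these properties.*

1. *For some $k\in(N,N']$ we have $\operatorname{diam}\Delta_k>\frac13|S_t|$, where $t$ is the best value of $\Delta_k$.*
2. *All clearances between times $N$ and $N'$ exceed $\mu/(4m)$.*
3. *The diameter of $\Delta_{N'}$ and its distance from the wall $\tilde x=0$ are less than $\delta$.*

**Proof.** Shrink $U$ so that the first $N$ steps are safe and spell the same word throughout $U$.

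*(i) The turn.* Apply Lemma 4.5, which is invariant under scaling. The required ratios $g_n/p$ lie in $[s,2s+\frac14]\subset[0.48,1.25]$. By (R2), they are realized by triangles $T_n\in\mathcal K$. By (R3), the run from $T_n$ continues safely with $W_n$.

Let $z_n$ be the point of the wall $x=0$ with the same $y$-value as the best vertex after $W_n$. Pass to a subsequence with $T_n\to T$ and $z_n\to z$. The point $z$ lies in the disc (R3) belonging to $T$, so $\alpha<y(z)<\beta$. Write $S=S_{y(z)}=[z,\tilde z]$.

*(ii) The expansions.* After $W_n$, apply $E$ for as long as the new vertex satisfies $x\le0.9\,x(\tilde z)$. The eigenvalues of $E$ are $\Lambda=(1+\sqrt{33})/4$ and $\Lambda_-=(1-\sqrt{33})/4$. Its dominant left and right eigenvectors are positive, and the right one has shape $1/\Lambda$.

Both $-\xi$ and $\eta$ are positive after $W_n$, so their dominant components are comparable to their norms. Hence the slope stays within an absolute constant factor of its value after $W_n$, which tends to zero. The total decrease of $y$ during the expansions therefore tends to zero.

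The $x$-values of the successive best vertices are $c_0+c_1\Lambda^j+c_2\Lambda_-^j$, where $c_1>0$, $c_2=O(c_1)$, and $c_0,c_1\to0$ as $n\to\infty$. So the number of expansions tends to infinity, and the final shape of $\eta$ tends to $1/\Lambda$. Along a subsequence, the final vertices converge to
$$z+\rho\Lambda^{-i}(\tilde z-z),\quad i=0,1,2,\qquad\text{where } 0.9/\Lambda\le\rho\le0.9 .\tag{4.2}$$
The diameter of this configuration is at least $0.9\Lambda^{-1}(1-\Lambda^{-2})|S|>0.346|S|$.

*(iii) The dilation.* Let $T_{n,\tau}$ be the image of $T_n$ under the dilation with center $z_n$ and ratio $\tau$. There is $\tau_0\in(0,0.01)$, **independent of $n$**, such that for $|\tau-1|\le\tau_0$ and large $n$ we have $T_{n,\tau}\in U$, and the dilated disc of (R3) still lies in $\{\alpha<y<\beta,\ \tilde x>0\}$.

Dilations commute with the moves. Because $x(z_n)=0$, this dilation multiplies all values of $x$, and all differences of $y$, by $\tau$. So $W_n$ remains safe, with the same lower bound on clearances. For large $n$, the vertices produced by the expansions have $0<x\le0.909\,x(\tilde z)$ and $y$-values near $y(z)$. They lie in $D$, so the expansions are safe too.

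As $n\to\infty$, the final triangle converges, uniformly in $\tau$, to (4.2) with $\tau\rho$ in place of $\rho$. Since $0.99\cdot0.346>\frac13$, property (1) holds for large $n$.

*(iv) The arrival.* Now take coordinates relative to $\tilde x$. The limiting configuration has vector $\tau\tilde\xi$, where $\tilde\xi$ is a fixed positive vector of irrational shape $1/\Lambda$. Its gap, divided by $\tau$, is $\tilde x(z)(1/\tau-\rho)$. As $\tau$ ranges over $(1-\tau_0,1+\tau_0)$, this fills an open interval $I$.

Apply Lemma 4.6 to $\tilde\xi$ and $I$. We obtain a word $Y$ and a compact interval $\mathcal T$ of ratios $\tau$ on which $Y$ is feasible for the limiting configuration and $g'/p'$ ranges over $[0.4,1.3]$. All vertices along $Y$ lie in the relative interior of $S$, since each new vertex has a positive value of $\tilde x$ smaller than that of the vertex it replaces. The final configuration lies within $O(p')$ of $\tilde z$. We choose $p'$ so small that it satisfies (3), and satisfies (R3) with the walls exchanged.

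The word $Y$ is now fixed, and we let $n\to\infty$. The actual triangles converge uniformly on $\mathcal T$, while $\eta\to0$ and $\sigma\to1/\Lambda$. Hence, for large $n$, the word $Y$ is legal for $\eta$, its vertices lie in $D$, and its clearances are arbitrarily large. This gives safety and (2). Properties (3) and (R3) persist for large $n$.

At the end of $Y$, the separation and slope tend to zero. The separation is nonzero because the triangles are nondegenerate, and $\sigma$ is still irrational. So (R1) holds. Condition (R2) follows from the intermediate value theorem. Take $\mathcal K'=\{T_{n,\tau}:\tau\in\mathcal T\}$ for one sufficiently large $n$. ∎

**Proof of Theorem 4.1.** Take $\xi=p(1,0.49)$ and $\eta=a(1,\sigma)$, with $\sigma$ irrational and close to $0.49$, and with $p$ and $a/p$ small. Place the best vertex at height $y=(\alpha+\beta)/2$, and let its gap from the wall $x^+=0$ range over $[0.48p,1.25p]$. This set $\mathcal K_0$ is ready at time $N_0=0$. Let $U_0$ be a bounded open neighborhood of it whose closure contains only nondegenerate triangles.

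Given $\mathcal K_i\subset U_i$, apply Lemma 4.7 with $\delta=1/(i+1)$ to obtain $\mathcal K_{i+1}\subset U_i$, ready at the other wall at a time $N_{i+1}$. Safety and properties (1)–(3) of that lemma are open conditions. We can therefore choose an open $U_{i+1}\supset\mathcal K_{i+1}$ such that $\overline U_{i+1}\subset U_i$ and these conditions hold on $\overline U_{i+1}$ up to time $N_{i+1}$.

Choose $\Delta_0\in\bigcap_i\overline U_i$. Every step from $\Delta_0$ is safe, so the vertices stay in $D$ and the ordered values are nonincreasing. Since $\operatorname{diam}\Delta_{N_i}\to0$, they have a common limit $f^*\in[\alpha,\beta)$. The triangles $\Delta_{N_i}$ approach the two walls alternately, which gives conclusion (3). Lemma 4.7(1) and the continuity of $|S_t|$ give conclusion (2). The slopes of the sets $\mathcal K_i$ tend to zero, so Lemma 4.7(2) gives conclusion (4). ∎

The run is also the same under the original expansion rule of [9], which accepts $v_e$ whenever $f_e<f_1$. Theorem 4.1 applies as well to a nonconstant linear objective on a convex polygon, when infeasible points are assigned the value $+\infty$.

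## 5. A Differentiable Function That Is Strictly Convex Except on One Segment

Since the clearances tend to infinity, the walls can be softened without changing the run.

**Theorem 5.1. (One segment suffices.)** *Let $S=[-1,1]\times\{0\}$. There is a convex $C^1$ function $f$ on $\mathbb R^2$, with bounded level sets and a unique minimizer, such that*
$$f(tz+(1-t)z')<tf(z)+(1-t)f(z'),\qquad 0<t<1,$$
*for all distinct $z,z'$ not both in $S$. For some nondegenerate initial triangle, the vertex values tend to $0>\min f$ and $\limsup_k\operatorname{diam}\Delta_k\ge\frac23$.*

**Proof.** Use coordinates $(u,y)$, and apply Theorem 4.1 to $y+\max(0,|u|-1)$, with $x^\pm=1\mp u$. Translate the run vertically so that $f^*=0$. We construct
$$f(u,y)=y+\Phi(|u|-1)+\Psi(u,y)$$
so that every comparison has the same outcome as before.

*The function $\Phi$.* If iteration $k$ has a rejected point, let $t_k>0$ be the value of $|u|-1$ there, and let $h_k=y_3-y_1$. Then $h_k/t_k<\frac13$ and $h_k/t_k\to0$. For each $j\ge0$, choose $\tau_j>0$ no larger than any of the finitely many $t_k$ with $h_k/t_k>2^{-j-1}$. Let $\phi_j$ be a convex $C^1$ function that vanishes on $(-\infty,0]$ and has derivative 1 on $[\tau_j/2,\infty)$. Put
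$$\Phi=10\sum_{j\ge0}2^{-j}\phi_j .$$
This function is convex, nondecreasing and $C^1$. If $2^{-j-1}<h_k/t_k\le2^{-j}$, then $\phi_j(t_k)\ge t_k/2$. Hence
$$\Phi(t_k)\ge5h_k .\tag{5.1}$$

*The function $\Psi$.* Let $V_k$ consist of the vertices at iteration $k$ and the unblocked trial points evaluated there. Their $y$-values are distinct. Let $e_k\in(0,h_k]$ be the least difference between two of them. The sets $V_k$ approach $S$ as $k\to\infty$.

Choose closed discs, with centers $o_j$ and radii $r_j$ for $j\ge1$, that contain $S$ in their interiors and have intersection $S$. The function
$$\psi_j(z)=\max\big(0,\ \|z-o_j\|^2-r_j^2\big)^2$$
is convex and $C^1$, and has positive definite Hessian outside the $j$th disc. It vanishes on $V_k$ for all but finitely many $k$. We can therefore choose $c_j>0$ so small that $\Psi=\sum_jc_j\psi_j$ converges in $C^1$ on compact sets, and $c_j\psi_j<2^{-j}e_k$ on $V_k$ for all $k$. Then $0\le\Psi<e_k$ on $V_k$.

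*Verification.* On $V_k$ the term $\Phi$ vanishes, so $f$ orders these points as $y$ does. By (2.2) and (5.1), a rejected point has value at least $y_3+2h_k>f(v_3)$. The run is thus unchanged, and $\limsup_k\operatorname{diam}\Delta_k\ge|S|/3=\frac23$.

The quartic growth of $\psi_1$ makes the level sets bounded. A segment not contained in $S$ has a subsegment on which some $\psi_j$ is strictly convex. So $f$ is not affine on that segment, which gives the stated strict inequality. On $S$ we have $f=0$ and $\nabla f=(0,1)$. Hence $\min f<0$, no minimizer lies in $S$, and the minimizer is unique. ∎

## 6. Conclusions and Open Questions

Of the three two-dimensional conclusions of [7], those on vertex values and areas hold for all convex functions with bounded level sets. The conclusion on diameters holds when the limiting contour contains no segment. It can fail for a $C^1$ function with a single flat segment, and it fails, for some initial triangle, on every convex piecewise linear function with bounded level sets.

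The construction also limits what can be said about strictly convex functions. All comparisons in the run of Corollary 4.1 are strict, so any finite part of the run is reproduced on the strongly convex function $f+c\|\cdot\|^2$ when $c>0$ is small. By choosing $c$, we can make the diameter fall below any tolerance and return to a fixed size any prescribed number of times, from one fixed initial triangle. The function-independent $M$-step decrease of the diameter in one dimension [7, Theorem 4.2] rules out such behavior there once the minimizer is bracketed.

Three questions remain open.

1. Is $\liminf_k\operatorname{diam}\Delta_k=0$ for every convex function on $\mathbb R^2$ with a unique minimizer?
2. Can the function in Theorem 5.1 be chosen to be $C^2$?
3. For a polyhedral norm, do the initial triangles from which the diameters fail to converge to zero form a set of measure zero?
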